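# A short analysis of slope decomposition for the LMS line estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing the least median-of-squares (LMS) line of $n$ points in the plane amounts to finding the narrowest strip that contains a given fraction $q$ of them. A *quantile approximation* is a strip that is no wider than this one and contains a fraction $(1-\varepsilon_q)q$ of the points. For points in general position, Mount, Netanyahu, Romanik, Silverman and Wu proved that their slope-decomposition algorithm finds one in expected time $O((1/(q\varepsilon_q)^2+\log n)\,n\log n)$, provided that its subproblems are scheduled by a particular random rule.

We give a short proof of the stronger bound $O((n\log n)/(q\varepsilon_q)^2)$ for the same algorithm. It holds for every scheduling rule, and it requires only that $\varepsilon_q>0$ and that the points have distinct $x$-coordinates. Under the same assumptions, changing one step gives an elementary deterministic algorithm that meets this bound in the worst case.

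*Keywords:* Least median-of-squares regression; Approximation algorithms; Randomized algorithms; Line arrangements

## 1. Introduction

A line fitted by ordinary least squares can be moved arbitrarily far by one bad observation. The LMS estimator of Rousseeuw (1984) avoids this by minimizing the median of the squared residuals. Geometrically, one seeks a *strip*, the closed region between two parallel nonvertical lines, that contains half of the points and has the least vertical height.

More generally, let $S$ be a set of $n\ge2$ points, and let $0<q\le1$, $0<\varepsilon_q<1$ and $\varepsilon_r\ge0$. Put

$$k^+=\lceil nq\rceil,\qquad k^-=\lceil nq(1-\varepsilon_q)\rceil,\qquad \delta=q\varepsilon_q .$$

A *hybrid approximation* is a strip that contains at least $k^-$ points and whose height is at most $1+\varepsilon_r$ times that of every strip containing at least $k^+$ points. The case $\varepsilon_r=0$ is a *quantile approximation*. Throughout, we assume that the points have distinct $x$-coordinates and that real arithmetic has unit cost.

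### 1.1. Exact and approximate algorithms for LMS

Edelsbrunner and Souvaine (1990) solved the exact problem in $O(n^2)$ time. Mount et al. (2000) obtained a deterministic quantile approximation in $O(n\log n)$ time for fixed $q$ and $\varepsilon_q$, using the machinery of $\varepsilon$-approximations.

Mount et al. (2007) gave two randomized algorithms for points in general position. The first combines random sampling with simplex range searching. For fixed parameters, it takes $O(n\log n)$ time with high probability (their Theorem 1). The second, *slope decomposition*, is the practical branch-and-bound method that is the main subject of their paper. Their Theorem 2 bounds its expected time by

$$O\big((1/\delta^2+\log n)\,n\log n\big). \tag{1}$$

Their proof, the only one we know of, divides the stages of the algorithm into three types. Stages that improve the current solution are bounded by a probabilistic halving argument. This produces the additive $\log n$ and requires that subproblems be selected with probability proportional to their size. Stages that neither improve the solution nor discard a subproblem are divided further into balanced and unbalanced ones.

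### 1.2. Summary of results

We prove (1) without the additive $\log n$ and for every selection rule (Theorem 1). The proof does not classify stages. It has two steps.

- Every subproblem that survives the pruning test contains more than $\delta^2n^2/4$ of the $\binom n2$ candidate slopes, whether or not the solution has just improved.
- Random splitting produces only $O(1/\delta^2)$ such subproblems in expectation, by linearity of expectation.

The first step also leads to a deterministic splitting rule with the same bound in the worst case (Theorem 2). This provides, by a different algorithm, the guarantee of Theorem 1 of Mount et al. (2007), with no sampling, tail bounds or range searching.

The algorithm of Section 3 is due to Mount et al. (2007). The count in our first step is that of their Lemma 10, which they apply to one type of stage only. Our observation is that it applies to all stages. A similar count appears in the ham-sandwich algorithm of Lo et al. (1994). The second step is essentially a count of the partitioning stages of Quicksort with a cutoff (Sedgewick, 1977), and we prove it by adapting the usual indicator-variable analysis of Quicksort (Motwani and Raghavan, 1995). The deterministic rule borrows from Megiddo (1983) and Dyer (1984) the device of pairing lines and taking the median intersection.

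Section 2 sets up notation, and Section 3 describes the algorithm and verifies its output. The analysis is in Section 4, and the deterministic rule is in Section 5.

## 2. Computational methods

### 2.1. Duality, bracelets, and slabs

Replace each point $(x,y)$ of $S$ by the line $\ell(u)=xu-y$ in the $(u,v)$-plane. The point lies in the strip of slope $u$ with intercepts $-v_2$ and $-v_1$ exactly when $v_1\le\ell(u)\le v_2$. A strip containing at least $k$ points thus becomes a vertical segment of the same height that meets at least $k$ lines. Such a segment is called a *$k$-bracelet*.

No two of the lines are parallel, so each pair has a *crossing*. We count crossings of different pairs separately even when they coincide. There are $N=\binom n2$ in all. We write $e_1(u)\le\dots\le e_n(u)$ for the values $\ell(u)$ in sorted order.

A *slab* $(a,b)$ is the open region $a<u<b$. Its *sides* $a$ and $b$ may be infinite. For $0\le r\le n$, let $A_r$ be the set of the $r$ lowest lines immediately to the right of $a$, and let $B_r$ be the set of the $r$ lowest lines immediately to the left of $b$. At an infinite side, the order is determined by the slopes.

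### 2.2. Searching a slab

Two lines cross in a slab exactly when their order differs at its two ends. We use two standard routines for a slab with $I$ crossings.

*Inversion counting.* Merge-Sort computes $I$, and draws one of the $I$ crossings uniformly at random, in $O(n\log n)$ time (Dillencourt et al., 1992).

*Plane sweep.* The crossings can be visited from left to right, as swaps of adjacent lines in a sorted array, in $O((n+I)\log n)$ time (de Berg et al., 2000). This yields a shortest $k$-bracelet in the closure of the slab. Indeed, each function $e_{i+k-1}-e_i$ is nonnegative and piecewise linear, so it suffices to evaluate it at the finite sides and at the swaps involving position $i$ or $i+k-1$.

## 3. Slope decomposition

### 3.1. Upper and lower bounds

The algorithm stores the shortest $k^-$-bracelet found so far. Let $H$ be its height. To *examine* a coordinate $u$ is to sort the lines at $u$ and set

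$$H\leftarrow\min\Big\{H,\ \min_i\big(e_{i+k^--1}(u)-e_i(u)\big)\Big\},$$

updating the stored bracelet accordingly.

For a slab with at least one finite side, put

$$\alpha_i=|A_{i-1}\cap B_{i-1}|,\qquad \beta_j=|A_j\cup B_j|.$$

The slab *survives* if there are indices $1\le i\le j\le n$ and a finite side $s$ such that

$$\beta_j-\alpha_i\ge k^+\qquad\text{and}\qquad(1+\varepsilon_r)\big(e_j(s)-e_i(s)\big)<H. \tag{2}$$

After sorting, this test takes linear time. The sequences $\alpha$ and $\beta$ are nondecreasing and are computed in one scan. For each $i$, only the least $j\ge i$ that satisfies the first inequality needs to be tried.

### 3.2. Overall processing

The complete procedure is shown in Fig. 1, where $c>0$ is a fixed constant.

> 1. Set $H\leftarrow\infty$, and make $(-\infty,\infty)$ the only active slab.
> 2. While there is an active slab, remove one, say $(a,b)$, and count its crossings. If there are at most $cn$, sweep it for a shortest $k^-$-bracelet and keep that bracelet if it improves $H$. Otherwise *split* the slab:
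>    - (a) Draw a uniformly random crossing of the slab, the *pivot*. Let $u$ be its coordinate.
>    - (b) Examine $u$.
>    - (c) Make each of $(a,u)$ and $(u,b)$ active if it survives, and discard it otherwise.
> 3. Return the strip dual to the stored bracelet.

*Fig. 1. The slope-decomposition algorithm of Mount et al. (2007).*

An iteration of Step 2 is a *stage*, and it takes $O(n\log n)$ time. The time analysis does not use the correctness of the output, but we verify it for completeness.

**Lemma 1.** *However the splitting coordinates are chosen, the strip returned is a hybrid approximation.*

**Proof.** Consider any $k^+$-bracelet $\{u\}\times[v_1,v_2]$, of height $w$. We must show that $H\le(1+\varepsilon_r)w$ at the end. This is clear if $u$ was examined or lies in a swept slab. So suppose that $u$ lies in a discarded slab $(a,b)$.

Define $\ell(\pm\infty)$ to be $\pm$ the slope of $\ell$, and define $e_r(\pm\infty)$ accordingly. There are weights $\lambda,\mu>0$ with $\ell(u)=\lambda\ell(a)+\mu\ell(b)$ for every line $\ell$, and the weights of the finite sides sum to 1. The *pseudo-levels* $L_r=\lambda e_r(a)+\mu e_r(b)$ are nondecreasing in $r$. Suppose that $i-1$ of them are less than $v_1$ and that $j$ of them are at most $v_2$, so that $j\ge i-1$.

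A line in $A_{i-1}\cap B_{i-1}$ has $\ell(u)\le L_{i-1}<v_1$. A line outside $A_j\cup B_j$ has $\ell(u)\ge L_{j+1}>v_2$. Neither meets the bracelet, so $\beta_j-\alpha_i\ge k^+$.

If $i\le j$, then $w\ge L_j-L_i\ge e_j(s)-e_i(s)$ for some finite side $s$. If $j=i-1$, then $i\le n$ because $\alpha_i<n$. We then raise $j$ to $i$, which keeps $\beta_j-\alpha_i\ge k^+$ and makes $e_j(s)-e_i(s)=0\le w$. In either case the failure of (2) gives $H\le(1+\varepsilon_r)w$, and $H$ never increases. □

## 4. Analysis of the algorithm

**Theorem 1.** *Consider $n\ge2$ points with distinct $x$-coordinates, and let $0<q\le1$, $0<\varepsilon_q<1$ and $\varepsilon_r\ge0$. Let active slabs be selected by any rule, which may be randomized and may depend on the execution so far. Then the slope-decomposition algorithm performs at most $3+16/(q\varepsilon_q)^2$ stages in expectation, and its expected running time is*

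$$O\!\left(\frac{n\log n}{(q\varepsilon_q)^2}\right).$$

We first show that a surviving slab contains many crossings. The point is that the finite sides of a slab have always been examined before it is tested. For a given slab, write

$$d_r=|A_r\setminus B_r|=|B_r\setminus A_r|.$$

**Lemma 2.** *Every surviving slab has $d_r>\delta n/2$ for some $r$, and it contains more than $\delta^2n^2/4$ crossings.*

**Proof.** Take $i$, $j$ and $s$ as in (2). Since $s$ has been examined, no $k^-$-bracelet at $s$ is shorter than $H$. But $e_j(s)-e_i(s)<H$, so $j-i+1\le k^--1$. We have $\beta_j=j+d_j$ and $\alpha_i=i-1-d_{i-1}$, and therefore

$$d_j+d_{i-1}=(\beta_j-\alpha_i)-(j-i+1)\ \ge\ k^+-k^-+1\ >\ \delta n .$$

Thus $d_r>\delta n/2$ for $r=j$ or $r=i-1$. Each line of $A_r\setminus B_r$ enters the slab below each line of $B_r\setminus A_r$ and leaves above it. This gives $d_r^2$ crossings. □

Next we show that slabs this large are seldom split.

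**Lemma 3.** *The expected number of splits after the first is at most $8/\delta^2$.*

**Proof.** List the $N$ crossings from left to right, breaking ties in a fixed way. The crossings of any slab are consecutive in this list. Let $t=\lceil\delta^2n^2/8\rceil$, and call any $t$ consecutive entries a *run*. There are at most $N$ runs. A split *cuts* a run if the slab contains the run and the run contains the pivot.

A run is cut at most once, because the pivot belongs to no later slab. Given the past, and given that the current split cuts the run, the pivot is uniform on the run. Hence the probability that a given run is ever cut at its first or last entry is at most $2/t$.

On the other hand, every split after the first cuts some run at its first or last entry. Indeed, the slab has more than $\delta^2n^2/4$ crossings by Lemma 2, so at least $t$ of them lie to one side of the pivot in the list, counting the pivot itself. The expected number of these splits is therefore at most $2N/t\le8/\delta^2$. □

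Each split creates two slabs, and each stage consumes one. The expected number of stages is thus at most $1+2(1+8/\delta^2)$, and each takes $O(n\log n)$ time. This proves Theorem 1.

**Remark** (*boundary conventions*). Mount et al. (2007) use half-open slabs $(a,b]$, and they define $\alpha$ and $\beta$ by strict comparisons on the sides themselves. Under their general position assumption, a vertical line contains at most one crossing, and our time bound holds for these conventions too.

First, a pivot on the right side merely reproduces the slab. Once $cn\ge1$ this has probability at most $1/2$, so it at most doubles the expected number of splits. Any other pivot is uniform in the open slab. Second, ties change each of $\alpha_i$ and $\beta_j$ by at most 2. If $\delta n\ge8$, Lemmas 2 and 3 therefore hold with $\delta/2$ in place of $\delta$. If $\delta n<8$, there are only $N<32/\delta^2$ possible pivots.

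## 5. A deterministic splitting rule

The two sets of lines in Lemma 2 also tell us where to split. Replace Step 2(a) by the following.

> (a′) Choose $r$ to maximize $d=d_r$. List $A_r\setminus B_r$ as $f_1,\dots,f_d$ and $B_r\setminus A_r$ as $g_1,\dots,g_d$, in any order. Let $u$ be a median of the coordinates of the $d$ crossings of $f_i$ with $g_i$.

A slab that is split contains a crossing, so $d\ge1$ and $a<u<b$. The step takes $O(n\log n)$ time. Although it inspects only $d$ of the $d^2$ crossings between the two sets, it leaves a constant fraction of them on each side.

**Lemma 4.** *Each of $(a,u]$ and $[u,b)$ contains at least $d^2/8$ crossings.*

**Proof.** The lines $f_i$ and $g_j$ cross in $(a,u]$ exactly when $f_i(u)\ge g_j(u)$. By the choice of $u$, the set $J=\{i: f_i(u)\ge g_i(u)\}$ has at least $d/2$ elements. At least half of the ordered pairs $(i,j)\in J\times J$ satisfy $g_i(u)\ge g_j(u)$, and for these $f_i(u)\ge g_j(u)$. This gives at least $|J|^2/2\ge d^2/8$ crossings in $(a,u]$. Reversing the comparisons between lines gives the claim for $[u,b)$. □

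**Theorem 2.** *Consider $n\ge2$ points with distinct $x$-coordinates, and let $0<q\le1$, $0<\varepsilon_q<1$ and $\varepsilon_r\ge0$. With Step* (a′) *and any order of processing the slabs, slope decomposition returns a hybrid approximation in worst-case time $O((n\log n)/(q\varepsilon_q)^2)$.*

**Proof.** Every split has $d\ge\delta n/3$. For the initial slab, the two orders are opposite, so $d=\lfloor n/2\rfloor$. For later slabs, apply Lemma 2.

At any time after the first split, the splitting coordinates divide the plane into slabs. By Lemma 4, the closure of each contains at least $\delta^2n^2/72$ crossings. A crossing lies in at most two of these closures, so there are at most $144N/(\delta n)^2\le72/\delta^2$ such slabs. Hence there are $O(1/\delta^2)$ splits and stages. Lemma 1 gives correctness. □

## 6. Concluding remarks

For fixed $q$ and $\varepsilon_q>0$, and points with distinct $x$-coordinates, slope decomposition needs only a constant number of stages. This holds in expectation with random pivots and in the worst case with the rule of Section 5. An implementation may therefore order its slabs by any heuristic without losing the guarantee.

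We have not tested the deterministic rule experimentally. Our bounds also say nothing about the exact case $\varepsilon_q=0$, so they do not explain the good performance that Mount et al. (2007) observed there.

## References

de Berg, M., van Kreveld, M., Overmars, M., Schwarzkopf, O., 2000. Computational Geometry: Algorithms and Applications, second ed. Springer, Berlin.

Dillencourt, M.B., Mount, D.M., Netanyahu, N.S., 1992. A randomized algorithm for slope selection. Internat. J. Comput. Geom. Appl. 2, 1–27.

Dyer, M.E., 1984. Linear time algorithms for two- and three-variable linear programs. SIAM J. Comput. 13, 31–45.

Edelsbrunner, H., Souvaine, D.L., 1990. Computing least median of squares regression lines and guided topological sweep. J. Amer. Statist. Assoc. 85, 115–119.

Lo, C.-Y., Matoušek, J., Steiger, W., 1994. Algorithms for ham-sandwich cuts. Discrete Comput. Geom. 11, 433–452.

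Megiddo, N., 1983. Linear-time algorithms for linear programming in $R^3$ and related problems. SIAM J. Comput. 12, 759–776.

Motwani, R., Raghavan, P., 1995. Randomized Algorithms. Cambridge University Press, Cambridge.

Mount, D.M., Netanyahu, N.S., Piatko, C.D., Silverman, R., Wu, A.Y., 2000. Quantile approximation for robust statistical estimation and $k$-enclosing problems. Internat. J. Comput. Geom. Appl. 10, 593–608.

Mount, D.M., Netanyahu, N.S., Romanik, K., Silverman, R., Wu, A.Y., 2007. A practical approximation algorithm for the LMS line estimator. Comput. Statist. Data Anal. 51, 2461–2486.

Rousseeuw, P.J., 1984. Least median of squares regression. J. Amer. Statist. Assoc. 79, 871–880.

Sedgewick, R., 1977. The analysis of Quicksort programs. Acta Inform. 7, 327–355.
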